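# Exact synchronization from one relative measurement: A class of underactuated heterogeneous agents under node-wise funnel coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Node-wise funnel coupling is known to synchronize heterogeneous scalar agents without an internal model. We establish this for underactuated agents on any directed graph with a spanning tree. The agents are unknown single-input single-output systems whose dimensions and relative degrees may differ. They have constant positive high-frequency gains, and globally Lipschitz nonlinearities that do not involve second or higher output derivatives. They may be unstable and non-minimum phase. Each agent uses its own relative degree, a common function of time, and one measurement, its diffusive output term. We prove that this term stays in a prescribed funnel, which may shrink to zero.

Under smoothness assumptions we prove two further results. First, even for vanishing funnels the inputs are bounded whenever the states are, and synchronization at a prescribed finite time is attained with bounded inputs. Second, if the funnels shrink faster than every exponential, each solution converges to a solution of an explicit emergent dynamics, with no stability assumption. For linear agents and a suitable coupling gain, one Hurwitz condition then guarantees that all signals are bounded. We also disprove a conjecture of Lee, Trenn and Shim on the initial value of the emergent dynamics.

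*Key words:* synchronization, heterogeneous multi-agents, output feedback, emergent dynamics, funnel control

## 1 Introduction

### 1.1 Synchronization without an internal model

Under linear time-invariant coupling, heterogeneous agents can agree on a nontrivial trajectory only if each of them, together with its controller, contains a model of that trajectory (Wieland et al., 2011). Lee, Trenn and Shim (2022) found a time-varying coupling that avoids this requirement. It keeps each diffusive term in a shrinking funnel, needs no knowledge of the agents or the graph, and produces a collective motion that may belong to none of the agents.

Their result concerns scalar agents on undirected graphs, and their Remark 3 leaves the underactuated case open. This case already includes vehicles that are driven by forces and sense only relative positions. We treat it with the same single measurement per agent.

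### 1.2 System class and coupling law

For $i\in\mathcal N:=\{1,\dots,N\}$, consider

$$
\dot x_i=A_ix_i+f_i(t,x_i)+b_i\big(u_i+d_i(t)\big),\qquad y_i=c_ix_i,\qquad \nu_i=\sum_{j\in\mathcal N}\alpha_{ij}(y_j-y_i),\tag{1}
$$

where $x_i\in\mathbb R^{n_i}$ and $u_i,d_i,y_i\in\mathbb R$. Agent $i$ measures only $\nu_i$.

**Assumption 1** (graph). The weights $\alpha_{ij}\ge0$ define a directed graph with a spanning tree. ⋄

**Assumption 2** (agents). For each $i$ there is $r_i\ge1$ such that:

(a) $c_iA_i^kb_i=0$ for $0\le k\le r_i-2$, and $g_i:=c_iA_i^{r_i-1}b_i>0$.

(b) $f_i$ and $d_i$ are measurable in $t$, $f_i(\cdot,0)$ and $d_i$ are bounded, and $f_i$ is globally Lipschitz in $x_i$, uniformly in $t$.

(c) $f_i(t,\cdot)$ is constant along the directions $A_i^kb_i$ for $0\le k\le r_i-3$, and $c_if_i(t,\cdot)$ is constant along them for $0\le k\le r_i-2$. ⋄

The class contains every linear agent with positive high-frequency gain. It also contains

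$$
y_i^{(r_i)}=\sum_{k=2}^{r_i-1}a_{i,k}y_i^{(k)}+\phi_i(t,y_i,\dot y_i,\chi_i)+g_i(u_i+d_i),\qquad \dot\chi_i=\tilde\phi_i(t,y_i,\dot y_i,\chi_i),\tag{2}
$$

with $\phi_i,\tilde\phi_i$ as in (b), where the argument $\dot y_i$ is absent if $r_i=1$. Nothing is assumed about stability of the agents or of their internal dynamics.

On a horizon $[t_0,T)$ with $T\le\infty$, we use the coupling law

$$
\begin{aligned}
v_{i,1}&=\kappa(t)\,\mu_i\!\left(\frac{\nu_i}{\psi_i(t)}\right),\\
v_{i,k+1}&=\mu_i\!\left(\frac{v_{i,k}-\zeta_{i,k}}{\psi_{i,k}(t)}\right),\qquad \dot\zeta_{i,k}=-\zeta_{i,k}+\zeta_{i,k+1},\qquad 1\le k<r_i,\\
u_i&=\zeta_{i,r_i}:=v_{i,r_i}.
\end{aligned}\tag{3}
$$

Each agent filters its own input. A chain of inner funnels makes the filter output $\zeta_{i,1}$ follow $v_{i,1}$. For $r_i=1$ and $\kappa=1$, this is the law of Lee et al. (2022). Put $r:=\max\{2,r_1,\dots,r_N\}$.

**Assumption 3** (funnel). Each $\mu_i:(-1,1)\to\mathbb R$ is smooth, $\mu_i(0)=0$, $\inf\mu_i'>0$, and $\Phi_i(s):=\int_0^s\mu_i\to\infty$ as $|s|\to1$. The functions $\kappa,\psi_i,\psi_{i,k}$ are positive and $C^1$ on $[t_0,T)$. There are $t_1\in[t_0,T)$, $\theta\in\{0,1\}$, $\beta_i>0$ and a $C^r$ function $\psi:[t_1,T)\to(0,1]$ such that, on $[t_1,T)$,

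$$
\psi_i=\beta_i\psi,\qquad \kappa=\psi^{-\theta},\qquad \psi_{i,k}=\rho_k,\qquad\text{where }\rho_k:=\psi^{1+\theta+k}\ \ (k\ge0),\tag{4}
$$

$$
|\psi^{(l)}|\le C\psi^{1-l/r},\qquad 1\le l\le r.\tag{5}
$$

Moreover, $\psi(t)\to\eta\ge0$ and $\dot\psi(t)\to0$ as $t\to T$. ⋄

One may take $\mu_i(s)=s/(1-s^2)$. With $t_1=0$, the functions $\eta+(1-\eta)e^{-t}$ and $e^{-t^2}$ (for $T=\infty$) and $e^{-1/(T-t)}$ (for $T<\infty$) are admissible for every $r$. The agents therefore have to agree only on $\psi$ and $\theta$.

Write $e_{i,k}:=v_{i,k}-\zeta_{i,k}$, so that $e_{i,r_i}=0$. Throughout, the initial values satisfy

$$
|\nu_i(t_0)|<\psi_i(t_0),\qquad |e_{i,k}(t_0)|<\psi_{i,k}(t_0)\quad(1\le k<r_i).\tag{6}
$$

Each agent can arrange this alone. It takes $\psi_i(t_0)$ large and, if $r_i\ge2$, sets $\zeta_{i,1}(t_0)=v_{i,1}(t_0)$ and its other filter states to zero.

### 1.3 Related approaches

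The edge-wise funnel coupling of Lee et al. (2023) allows internal dynamics and vector outputs, but needs relative degree one, known gains and an undirected graph. The higher-order prescribed performance designs of Bechlioulis and Rovithakis (2017) and Schaa et al. (2026) use a leader and output derivatives.

Among protocols that use only $\nu_i$, those of Grip et al. (2015) need minimum-phase agents and bounds on the graph. Stoorvogel et al. (2026) remove all knowledge of the graph. Their protocol without extra communication applies to identical, known, minimum-phase linear agents of relative degree one, and it achieves $|\nu_i|\le\delta$ eventually.

The architecture of (3) comes from tracking control of a single system. The input filter is used by Ilchmann et al. (2007). Placing a chain of funnels on it is due to Dennstädt et al. (2025) and Schaa and Berger (2026); see also Bechlioulis and Rovithakis (2014). There, the funnel widths are bounded away from zero and the internal dynamics are stable. Tracking with vanishing funnels was obtained by Lee and Trenn (2019) and Berger et al. (2021), with output derivatives when the relative degree exceeds one.

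For vanishing funnels, the usual loop-by-loop argument gives no input bound, because each step divides by a width that tends to zero. We choose the widths in the hierarchy (4) and estimate all loops of all agents together. To our knowledge, this gives the first exact synchronization result with prescribed transient and bounded inputs for unknown heterogeneous agents of arbitrary relative degree that measure only $\nu_i$.

For scalar agents, our conditions on $f_i$, $\mu_i$ and $\psi_i$ are stronger than those of Lee et al. (2022). As with any vanishing funnel, the case $\eta=0$ presumes exact measurements.

### 1.4 Emergent dynamics

We also identify the synchronized motion. For $\theta=0$ it obeys a higher-order version of the nonlinear emergent dynamics of Lee et al. (2022). For $\theta=1$ it obeys a weighted average of the agents, like the blended dynamics of Lee and Shim (2020).

The approximation theorems in those works assume stability of the limiting system. Under the smoothness conditions of Assumption 4 below, and for superexponentially shrinking funnels, no such assumption is needed. The limit may be oscillatory, chaotic or unbounded.

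### 1.5 Paper organization and notation

Section 2 proves funnel invariance and boundedness of the inputs. Section 3 treats the emergent behavior. Section 4 discusses linear agents and the conjecture. The appendix contains the proof of the input bound.

*Notation:* $\mathcal L$ is the Laplacian, so $\nu=-\mathcal Ly$. Let $p\ge0$ satisfy $p^\top\mathcal L=0$ and $p^\top1_N=1$. Its support $\mathcal R$ is the root component of the graph. Put $\bar y:=p^\top y$. Since $\ker\mathcal L=\operatorname{span}1_N$,

$$
|y_i-\bar y|\le C|\nu|.\tag{7}
$$

We set $G:=\operatorname{diag}(g_i)$, and $v,e,\zeta\in\mathbb R^N$ collect $v_{i,1},e_{i,1},\zeta_{i,1}$. The Sobolev space $W^{n,\infty}$ is abbreviated $W^n$. The positive constants $C$ and $\gamma$ may change from line to line.

## 2 Underactuated agents under node-wise funnel coupling

We first show that an agent has relative degree one when $\zeta_{i,1}$ is regarded as its input. The change of variables is a filtered transformation in the sense of Marino and Tomei (1993), and is used only in the analysis.

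**Lemma 1.** Under Assumption 2, there is a variable $z_i\in\ker c_i$ such that

$$
\dot y_i=F_i(t,y_i,z_i)+g_i\zeta_{i,1},\qquad \dot z_i=Z_i(t,y_i,z_i,\zeta_{i,1}).\tag{8}
$$

The functions $F_i(t,\cdot)$ and $Z_i(t,\cdot)$ are globally Lipschitz and bounded at the origin, uniformly in $t$. The state $x_i$ is bounded if and only if $y_i$, $z_i$ and $\zeta_{i,1},\dots,\zeta_{i,r_i-1}$ are. ⋄

**Proof.** Drop the index $i$, and write $m=r_i$ and $B=A+I$. Filter the disturbance by $\delta_m=d$ and $\dot\delta_k=-\delta_k+\delta_{k+1}$, $\delta_k(t_0)=0$, for $k<m$. With $\sigma_k:=\zeta_k+\delta_k$, define

$$
\tilde x:=x-\sum_{k=1}^{m-1}B^{m-1-k}b\,\sigma_k.\tag{9}
$$

Then

$$
\dot{\tilde x}=A\tilde x+f(t,x)+b\sigma_m+\sum_{k=1}^{m-1}\big(B^{m-k}b\,\sigma_k-B^{m-1-k}b\,\sigma_{k+1}\big).
$$

The sum telescopes. Put $\bar b=B^{m-1}b$ and $\hat b=B^{m-2}b$, with $\hat b=0$ if $m=1$. Assumption 2(c) gives

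$$
\dot{\tilde x}=A\tilde x+f(t,\tilde x+\hat b\sigma_1)+\bar b\sigma_1.\tag{10}
$$

We have $c\tilde x=y$ and $c\bar b=g$. Hence $z:=\tilde x-\bar by/g$ yields (8), with $F=cA\tilde x+cf(t,\tilde x)+g\delta_1$.

The "if" part of the last claim follows from (9), as does the converse when $m=1$. Let $m\ge2$ and let $x$ be bounded. Choose a row vector $l$ with $lb=1$. Then $\varsigma:=lx-\sigma_{m-1}$ satisfies $\dot\varsigma=-\varsigma+l(Bx+f)$, so $\sigma_{m-1}$ is bounded. The filter equations bound $\sigma_{m-2},\dots,\sigma_1$, and (9) bounds $\tilde x$. □

The next lemma replaces symmetry of the Laplacian.

**Lemma 2.** Under Assumption 1, there is $\Pi=\operatorname{diag}(\pi_i)>0$ such that, for $a\in\mathbb R^N$,

$$
a^\top\Pi\mathcal La\ge\gamma|a|^2-C\lambda^2\qquad\text{whenever }\ \min_{i\in\mathcal R}a_i\le\lambda\le\max_{i\in\mathcal R}a_i.\tag{11}
$$

**Proof.** Order the strongly connected components, starting from $\mathcal R$, so that none receives information from a later one. For a component $K$, let $\pi^K>0$ be a left null vector of the Laplacian of the subgraph induced on $K$. Then

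$$
\sum_{i\in K}\pi^K_ia_i(\mathcal La)_i=\tfrac12\sum_{i,j\in K}\pi_i^K\alpha_{ij}(a_i-a_j)^2+\sum_{i\in K,\,j\notin K}\pi_i^K\alpha_{ij}(a_i^2-a_ia_j).
$$

Suppose $\lambda=0$. For $K=\mathcal R$ the last sum vanishes. The first is at least $\gamma|a_K|^2$, because $a$ does not have one strict sign on $K$.

Every other component has an incoming edge. Its expression is therefore at least $\gamma|a_K|^2-C\sum_j a_j^2$, where $j$ runs over the earlier components. Multiplying the vectors $\pi^K$ by successively small factors gives (11). For general $\lambda$, apply this to $a-\lambda1_N$ and use Young's inequality. □

**Theorem 3.** Under Assumptions 1–3 and (6), the system (1), (3) has a unique solution on $[t_0,T)$. On this interval,

$$
|\nu_i(t)|<\psi_i(t),\qquad |e_{i,k}(t)|<\psi_{i,k}(t),\qquad i\in\mathcal N,\ 1\le k<r_i.
$$

In particular, $\limsup_{t\to T}|y_i(t)-y_j(t)|\le C\eta$, where $C$ depends only on the graph and the $\beta_i$. ⋄

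**Proof.** There is a unique maximal Carathéodory solution, on some $[t_0,\omega)$, in the open set defined by the funnel inequalities. Put $w_i(t):=F_i(t,y_i(t),z_i(t))$. Since $\zeta=v-e$,

$$
\dot\nu=-\mathcal LGv-\mathcal Lw+\mathcal LGe.\tag{12}
$$

Consider

$$
V:=\kappa\sum_i\pi_ig_i\psi_i\,\Phi_i(\nu_i/\psi_i).
$$

Because $0\le\Phi_i(s)\le s\mu_i(s)$, differentiation gives

$$
\big|\dot V-(Gv)^\top\Pi\dot\nu\big|\le C\vartheta|v|,\qquad \vartheta:=\max_i\big(|\dot\psi_i|+\psi_i|\dot\kappa|/\kappa\big).\tag{13}
$$

Here $\vartheta$ is bounded on $[t_0,T)$, and $\vartheta\le C|\dot\psi|$ after $t_1$. Now $p^\top\nu=0$, and $v_{i,1}$ has the sign of $\nu_i$. So Lemma 2 applies to $Gv$ with $\lambda=0$, and

$$
\dot V\le-\gamma|v|^2+C\big(|\mathcal Lw|^2+|e|^2+\vartheta^2\big).\tag{14}
$$

Let $Q:=|y|^2+\sum_i|z_i|^2$. The error $e$ is bounded, so Lemma 1 gives $|w|^2\le C(1+Q)$ and $\dot Q\le C(1+Q+|v|^2)$. Add a large multiple of (14) to the latter and apply Gronwall's inequality. For some $\ell_0$,

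$$
Q(t)+V(t)\le Ce^{\ell_0(t-t_0)},\qquad t\in[t_0,\omega).\tag{15}
$$

Suppose $\omega<T$. Then $\kappa$ and all widths are bounded away from zero on $[t_0,\omega]$. By (15), each $\nu_i/\psi_i$ stays in a compact subset of $(-1,1)$. Hence $v$, $\dot\nu$ and $\dot v$ are bounded.

For $k<r_i$, the inner errors satisfy

$$
\dot e_{i,k}=-v_{i,k+1}+\dot v_{i,k}+\zeta_{i,k}+e_{i,k+1}.\tag{16}
$$

Thus $s=e_{i,k}/\psi_{i,k}$ obeys

$$
\psi_{i,k}\dot s=-\mu_i(s)+\dot v_{i,k}+\zeta_{i,k}+e_{i,k+1}-\dot\psi_{i,k}s,
$$

and $|s|$ decreases whenever the first term dominates. With supremum norms over any $[\tau,t]$, it follows that

$$
\|v_{i,k+1}\|\le\max\big\{|v_{i,k+1}(\tau)|,\ \|\dot v_{i,k}+\zeta_{i,k}+e_{i,k+1}\|+\|\dot\psi_{i,k}\|\big\}.\tag{17}
$$

If $v_{i,k}$ and $\dot v_{i,k}$ are bounded, then so is $\zeta_{i,k}=v_{i,k}-e_{i,k}$. Then (17) bounds $v_{i,k+1}$, and (16) bounds $\dot e_{i,k}$ and hence $\dot v_{i,k+1}$. By induction on $k$ and Lemma 1, the solution stays in a compact subset of its domain. This contradicts maximality, so $\omega=T$. The last claim follows from (7). □

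We record a consequence of (14). For $t\ge t_1$ let

$$
U:=V/\rho_0=\kappa^2\sum_i\pi_ig_i\beta_i\Phi_i(\nu_i/\psi_i).
$$

Since $\inf\mu_i'>0$, we have $\Phi_i\le C\mu_i^2$ on $(-1,1)$, and $\mu_i^2\le C\Phi_i$ on each compact subset. Therefore $U\le C|v|^2$ always, and $|v|^2\le CU$ wherever $U/\kappa^2$ is bounded. As $\dot\rho_0\to0$, inequality (14) yields, for all $t$ close enough to $T$,

$$
\rho_0\dot U\le-\gamma U+C\big(1+|\mathcal Lw|^2\big).\tag{18}
$$

When $\eta=0$, every gain in (3) tends to infinity. Our first main result bounds the inputs in spite of this. It needs some smoothness, because an agent of relative degree $r$ has to reproduce the motion of neighbors of lower relative degree.

**Assumption 4** (regularity). For each $i$, $d_i\in W^{r-r_i}$. The function $f_i$ is $C^{r-1}$, and its partial derivatives up to order $r-1$ are bounded for bounded $x_i$, uniformly in $t$. Moreover, $|\partial f_i/\partial t|\le C(1+|x_i|)$. ⋄

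If all agents have the same relative degree $r\ge2$, the disturbances are merely bounded and measurable.

**Theorem 4.** Let Assumptions 1–4 and (6) hold, together with one of the following conditions.

(a) $T<\infty$.

(b) All $(y_i,z_i)$ are bounded. This holds in particular if all states $x_i$ are bounded.

(c) The agents are $y_i^{(r)}=\sum_{k=0}^{r-1}a_ky_i^{(k)}+g_i(u_i+d_i)$, with coefficients $a_k$ independent of $i$.

Then all inputs and filter states are bounded on $[t_0,T)$, even if $\eta=0$. In cases (a) and (b), all states $x_i$ are bounded too. ⋄

The proof is in Appendix A.

**Remark 1** (prescribed time). With $T<\infty$ and $\eta=0$, case (a) gives $y_i(t)-y_j(t)\to0$ as $t\to T$ with bounded inputs, for all agents satisfying Assumptions 2 and 4. The law (3) is not defined after $T$. ⋄

**Remark 2** (unbounded motion). Case (c) allows unbounded states. It covers vehicles with unknown, different masses and unknown bounded disturbance forces that measure only a weighted sum of relative positions. For $T=\infty$ and $\eta=0$, the appendix shows $\nu\in W^r$ on $[t_1,\infty)$. The Landau–Kolmogorov inequality then shows that the output derivatives up to order $r-1$ synchronize as well. ⋄

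## 3 Emergent behavior of underactuated agents

Let $T=\infty$. The identity $p^\top\nu=0$ constrains the signals $v_{i,1}$, and in the limit it constrains the filter outputs. Define

$$
m_i(s):=\begin{cases}\beta_i\,\mu_i^{-1}(s),&\theta=0,\\ \beta_i\,s/\mu_i'(0),&\theta=1.\end{cases}
$$

For $w\in\mathbb R^N$, let $h(w)$ be the solution of

$$
\sum_{i}p_i\,m_i\!\left(\frac{h-w_i}{g_i}\right)=0.\tag{19}
$$

Each $m_i$ is continuous, strictly increasing and zero at zero, so $h(w)$ exists and is unique. The map $h$ is nondecreasing in every $w_i$ and satisfies $h(w+\lambda1_N)=h(w)+\lambda$. It is therefore 1-Lipschitz in the maximum norm, and $h(0)=0$.

The *emergent dynamics*, with state $X=\operatorname{col}(\xi,\bar z_1,\dots,\bar z_N)$, is

$$
\begin{aligned}
\dot\xi&=h\big(F_1(t,\xi,\bar z_1),\dots,F_N(t,\xi,\bar z_N)\big),\\
\dot{\bar z}_i&=Z_i\Big(t,\xi,\bar z_i,\big(\dot\xi-F_i(t,\xi,\bar z_i)\big)/g_i\Big).
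\end{aligned}\tag{20}
$$

It describes the systems (8) under the constraints $y_1=\dots=y_N=\xi$ and $\sum_ip_im_i(\zeta_{i,1})=0$. The graph enters only through $p$, so all connected undirected graphs give the same dynamics.

We write (20) as $\dot X=f_{\rm em}(t,X)$. This vector field has a global Lipschitz constant $\ell$, and $f_{\rm em}(\cdot,0)$ is bounded. For a solution of the network, put

$$
Y:=\operatorname{col}(\bar y,z_1,\dots,z_N),\qquad \Delta:=\dot Y-f_{\rm em}(t,Y).
$$

The following bound on the defect $\Delta$ holds for unbounded solutions too.

**Lemma 5.** Let Assumptions 1–4 and (6) hold with $T=\infty$. Fix a solution and a time $s\ge t_0$, and put

$$
R(t):=1+\max_{[s,t]}|Y|,\qquad \varepsilon(t):=\max_{[t-1,t]}\big(\psi+|\dot\psi|\big).
$$

Then, for all sufficiently large $t$, subject to $\varepsilon(t)R(t)^2\le1$ if $\theta=1$,

$$
\int_{t-1}^t|\Delta|\le C\sqrt{\varepsilon(t)}\,R(t).\tag{21}
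$$

The constant $C$ depends only on the agents with their disturbances, the graph, and the $\mu_i$ and $\beta_i$. ⋄

**Proof.** Write $R=R(t)$ and $\varepsilon=\varepsilon(t)$. By (7), $|w|\le CR$ on $[\max\{s,t_1\},t]$. Since $\rho_0\le1$, inequality (18) gives $U\le CR^2$ on $[t-1,t]$ once $t$ is large. Together with (14), this shows

$$
V\le C\varepsilon R^2\ \text{ on }[t-1,t],\qquad \int_{t-1}^t|v|^2\le CR^2.
$$

Define $v^*:=G^{-1}(h(w)1_N-w)$ and $a:=G(v-v^*)$. Then

$$
\dot y=h(w)1_N+a-Ge,\qquad \zeta=v^*+G^{-1}a-e,\qquad \dot\nu=-\mathcal La+\mathcal LGe.
$$

Comparing (8) with (20), and using (7) and $|e|\le C\psi$, we get $|\Delta|\le C(|a|+\psi)$. It therefore suffices to prove $\int_{t-1}^t|a|^2\le C\varepsilon R^2$.

By Assumption 4, (10) and the Lipschitz property of $h$,

$$
|v^*|\le CR,\qquad |\dot v^*|\le C|\dot w|\le C(R+|v|).
$$

The function $\tilde V:=V-(Gv^*)^\top\Pi\nu$ thus satisfies $|\tilde V|\le C\varepsilon R^2$. By (13),

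$$
\dot{\tilde V}\le a^\top\Pi\dot\nu+C\varepsilon(R+|v|)\le-a^\top\Pi\mathcal La+C\varepsilon(R+|v|).
$$

Integration gives $\int_{t-1}^ta^\top\Pi\mathcal La\le C\varepsilon R^2$.

If $\theta=0$, then

$$
\sum_ip_im_i(v_{i,1})=p^\top\nu/\psi=0=\sum_ip_im_i(v_i^*).
$$

So $a$ does not have one strict sign on $\mathcal R$, and Lemma 2 with $\lambda=0$ completes the proof.

If $\theta=1$, put $q_i:=p_i\beta_i/\mu_i'(0)$. Since $\sum_iq_iv_i^*=0$, the number

$$
\lambda:=\frac{\sum_iq_iv_{i,1}}{\sum_iq_i/g_i}
$$

is a convex combination of the $a_i$ with $i\in\mathcal R$. The hypothesis $\varepsilon R^2\le1$ bounds $U/\kappa^2$, so $|v|\le CR$. Taylor expansion in

$$
0=p^\top\nu/\psi^2=\psi^{-1}\sum_ip_i\beta_i\,\mu_i^{-1}(\psi v_{i,1})
$$

gives $|\lambda|\le C\psi|v|^2\le C\varepsilon R^2$. Hence $\lambda^2\le C\varepsilon R^2$, and Lemma 2 again completes the proof. □

Let $\varphi(t,s,\cdot)$ be the flow of (20) from time $s$ to time $t$, and let $\Lambda(t,s)$ be a continuous bound on its Lipschitz constant. For $s_1\le s_2$,

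$$
\big|\varphi(t,s_2,Y(s_2))-\varphi(t,s_1,Y(s_1))\big|\le\int_{s_1}^{s_2}\Lambda(t,\sigma)|\Delta(\sigma)|\,d\sigma.\tag{22}
$$

Indeed, Gronwall's inequality gives $|Y(\sigma')-\varphi(\sigma',\sigma,Y(\sigma))|\le e^{\ell(\sigma'-\sigma)}\int_\sigma^{\sigma'}|\Delta|$. Apply $\varphi(t,\sigma',\cdot)$, sum over a partition of $[s_1,s_2]$, and let the mesh tend to zero. This argument holds for any absolutely continuous curve and its defect.

Our second main result combines Lemma 5 with the shadowing argument for asymptotic pseudotrajectories; compare Benaïm and Hirsch (1996).

**Theorem 6.** Let Assumptions 1–4 and (6) hold with $T=\infty$, and suppose $e^{\lambda t}\psi(t)\to0$ for every $\lambda>0$. For each solution of (1), (3), there is exactly one solution $X$ of (20) such that, for all $\lambda>0$ and $i\in\mathcal N$,

$$
\lim_{t\to\infty}e^{\lambda t}\big(|y_i(t)-\xi(t)|+|z_i(t)-\bar z_i(t)|\big)=0.
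$$

The states $x_i$ are all bounded if and only if $X$ is bounded. In that case, all inputs are bounded. ⋄

**Proof.** By (15), $R$ grows at most exponentially. By (5), $\varepsilon$ decays faster than every exponential. Lemma 5 therefore shows that $\int_{t-1}^t|\Delta|$ decays faster than every exponential.

Use (22) with $\Lambda(t,\sigma)=e^{\ell|t-\sigma|}$. It shows that $X(t):=\lim_{s\to\infty}\varphi(t,s,Y(s))$ exists and that

$$
|X(t)-Y(t)|\le\int_t^\infty e^{\ell(\sigma-t)}|\Delta(\sigma)|\,d\sigma.
$$

Continuity of the flow gives $X(t)=\varphi(t,t_0,X(t_0))$, so $X$ solves (20). Together with (7), this proves the convergence.

Two distinct solutions of (20) cannot approach each other faster than $e^{-\ell t}$, so $X$ is unique. The last two claims follow from Lemma 1 and Theorem 4(b). □

If the emergent dynamics is stable, the funnels may shrink slowly or keep a positive width.

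**Theorem 7.** Let Assumptions 1–4 and (6) hold with $T=\infty$ and $\theta=0$. Suppose there are $K,k>0$ such that $\varphi(t,s,\cdot)$ has Lipschitz constant at most $Ke^{-k(t-s)}$ for $t\ge s$. Then there are $\eta^*>0$ and $C$, independent of $\psi$ and of the initial values, with the following property. If $\eta\le\eta^*$, all states and inputs are bounded, and

$$
\limsup_{t\to\infty}|y_i(t)-\xi(t)|\le C\sqrt\eta,\qquad i\in\mathcal N,
$$

for every solution of (20). ⋄

**Proof.** Applying (22) to the zero curve shows $\limsup|X|\le C$ for every solution $X$ of (20).

Fix $s$ in Lemma 5 and take $s'$ large. By (21) and (22), for $t\ge s'$,

$$
|Y(t)-X(t)|\le Ke^{-k(t-s')}|Y(s')-X(s')|+C_1\Big(\sup_{\sigma\ge s'}\varepsilon(\sigma)\Big)^{1/2}R(t).
$$

Choose $\eta^*$ with $C_1\sqrt{\eta^*}\le1/4$. Since $\varepsilon\to\eta$, the coefficient of $R(t)$ is at most $1/2$ for large $s'$. Hence $R$ is bounded, and Theorem 4(b) bounds the states and inputs.

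Letting $t$, then $s'$, then $s$ tend to infinity gives

$$
\limsup|Y-X|\le C_1\sqrt\eta\,\big(1+\limsup|X|+\limsup|Y-X|\big).
$$

Absorb the last term on the left and use (7). □

Unlike Theorem 6 of Lee et al. (2022), this result does not assume that the network solution is bounded.

## 4 Discussions on the emergent dynamics

### 4.1 Linear agents

Let $f_i=0$ and $\theta=1$, and put $q_i=p_i\beta_i/\mu_i'(0)$. Write $D_i(s):=\det(sI-A_i)$, and let $P_i(s)/D_i(s)$ be the transfer function of agent $i$.

**Corollary 8.** Under the hypotheses of Theorem 6, with $f_i=0$ and $\theta=1$, the emergent dynamics is linear with bounded forcing. Its characteristic polynomial is a constant multiple of

$$
\sum_{i}q_iD_i(s)\prod_{j\ne i}(s+1)^{r_j-1}P_j(s).\tag{23}
$$

If (23) is Hurwitz, every solution synchronizes exactly, with bounded states and inputs. ⋄

**Proof.** Put $\bar P_i:=(s+1)^{r_i-1}P_i$. For $x\in\ker c_i$,

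$$
c_i(sI-A_i)^{-1}(A_i+I)x=(s+1)\,c_i(sI-A_i)^{-1}x.
$$

So (10) has transfer function $\bar P_i/D_i$ from $\sigma_1$ to $y_i$. In the coordinates $(y_i,z_i)$, the $z_i$-block of $sI-A_i$ therefore has determinant $\bar P_i/g_i$ and Schur complement $g_iD_i/\bar P_i$.

By (19), $h$ is the average with weights proportional to $q_i/g_i$. The characteristic polynomial of (20) is thus proportional to $\big(\prod_j\bar P_j\big)\sum_iq_iD_i/\bar P_i$, which is (23). If it is Hurwitz, all solutions of (20) are bounded, and Theorem 6 applies. □

For equal relative degrees, (23) corresponds to the harmonic mean of transfer functions that Min et al. (2021) obtain for tightly connected linear networks. In both examples below, the graph is undirected and connected, and $\beta_i$ and $\mu_i$ do not depend on $i$.

**Example 1.** Take minimal realizations of

$$
\frac{s-1}{s^2+7s-1}\qquad\text{and}\qquad\frac1{s^3-2}.
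$$

Both agents are unstable, the first is non-minimum phase, and their relative degrees are 1 and 3. The polynomial (23) is proportional to $2s^4+8s^3+14s^2+3s+1$, which is Hurwitz. The two agents synchronize exactly with all signals bounded, for every $d_1\in W^2$ and every bounded measurable $d_2$. ⋄

**Example 2.** For undamped oscillators $M_i\ddot y_i+K_iy_i=u_i$ with $M_i,K_i>0$, the polynomial (23) is proportional to $(s+1)^{N-1}\sum_i(M_is^2+K_i)$. The emergent dynamics is not contractive, but its solutions are bounded. By Theorem 6, all outputs converge, with bounded inputs, to one solution of

$$
\Big(\sum_iM_i\Big)\ddot\xi+\Big(\sum_iK_i\Big)\xi=0.
$$

In general, no agent and no filter has this frequency. ⋄

### 4.2 The initial value need not be a median

Lee et al. (2022, Remark 9) consider scalar agents whose funnels shrink to a width of order $\epsilon$ by time $t_1$. They conjecture that the average state at time $t_1+\tau$ tends to a weighted median of the initial states, with weights $\psi_i(t_0)$, as first $\epsilon\to0$ and then $t_1+\tau\to t_0$. The next result shows that this fails. It is set in their framework.

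**Proposition 9.** Consider $\dot x_i=-x_i+\mu(\nu_i/\psi)$, with $\mu(s)=s/(1-|s|)$, on the undirected unit-weight star with center 1 and leaves $2,\dots,5$. Let $x(t_0)=(0,1,1,0,0)$, whose median is 0. Let $\psi>0$ be $C^1$ and nonincreasing, with bounded derivative and $\psi(t_0)=3$. Then

$$
x_i(t)\ge\tfrac14-\psi(t)-4(t-t_0),\qquad t\ge t_0,\ i\in\mathcal N.
$$

The conjectured limit, if it exists, is therefore at least $1/4$. ⋄

**Proof.** By Theorem 2 of Lee et al. (2022), $|\nu_i|<\psi$ for all time. A maximal agent has $\nu_i\le0$, so $x_i\le1$ throughout. Define

$$
\underline x_1=\min\{\tfrac14,\max\{0,\tfrac{2-\psi}4\}\},\qquad \underline x_{2,3}=\min\{1,\tfrac{1+3\psi}4\},\qquad \underline x_{4,5}=\max\{0,\tfrac14-\psi\}.
$$

The values of $\underline\nu:=-\mathcal L\underline x$ are as follows.

| range of $\psi$ | $\underline\nu_1$ | $\underline\nu_{2,3}$ | $\underline\nu_{4,5}$ |
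|---|---|---|---|
| $[2,3]$ | $2$ | $-1$ | $0$ |
| $[1,2]$ | $\psi$ | $-(2+\psi)/4$ | $(2-\psi)/4$ |
| $[1/4,1]$ | $(3\psi-1)/2$ | $-3\psi/4$ | $1/4$ |
| $(0,1/4]$ | $-\psi/2$ | $-3\psi/4$ | $\psi$ |

Thus $\underline\nu_i\ge-3\psi/4$ always, and $\underline x_i$ increases in time only when $\underline\nu_i=\psi$.

Let $E:=\max_i(\underline x_i-x_i)$. At a maximizing index, $\underline\nu_i\le\nu_i<\psi$. So $\dot{\underline x}_i\le0$ and $\dot x_i\ge-1+\mu(-3/4)=-4$. Hence $\dot E\le4$ almost everywhere. Since $E(t_0)=0$ and $\underline x_i\ge\frac14-\psi$, the claim follows. □

## 5 Conclusion

For the agents of Assumption 2, one relative measurement per agent suffices for synchronization with prescribed transient behavior on every directed graph with a spanning tree. Under Assumption 4, vanishing funnels keep the inputs bounded whenever the states are bounded. Superexponentially vanishing funnels also make every solution converge to a solution of the emergent dynamics. State-dependent or matrix-valued gains, and nonlinear dependence on second or higher output derivatives, are not covered.

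## A Proof of Theorem 4

All function spaces refer to $[t_1,T)$. Constants may depend on the solution.

### A.1 Regularity of the drift

We claim that, for $0\le n\le r-1$,

$$
\zeta\in W^{n-1}\ \Longrightarrow\ \mathcal Lw\in W^n,\tag{A.1}
$$

where the premise is void for $n=0$.

In cases (a) and (b), each $\tilde x_i$ is bounded; for (a) this follows from (15). Assumption 4 gives $\delta_{i,1}\in W^{r-1}$. If $\tilde x_i\in W^j$ with $j\le n-1$, then the right-hand side of (10) lies in $W^j$. By induction, $\tilde x_i\in W^n$, and hence

$$
w_i=c_iA_i\tilde x_i+c_if_i(t,\tilde x_i)+g_i\delta_{i,1}\in W^n.
$$

In case (c), write $D=d/dt$. We have $w_i=\dot y_i-g_i\zeta_{i,1}$ and $(D+1)^{r-1}\zeta_{i,1}=u_i$. Therefore

$$
(D+1)^{r-1}\mathcal Lw=-S(D)\nu+\mathcal LGd,\qquad S(s):=s(s+1)^{r-1}-s^r+\sum_ka_ks^k.
$$

The function $S(s)/(s+1)^{r-1}$ is proper and stable. So $\nu\in W^j$ implies $\mathcal Lw\in W^j$ for $j\le r-1$. Starting from $\nu\in W^0$ and using $\dot\nu=-\mathcal Lw-\mathcal LG\zeta$ repeatedly gives (A.1).

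In particular, $\mathcal Lw$ is bounded in all cases. By (18), $U$ is bounded, and since $\kappa\ge1$, so is $v$.

If $\eta>0$, all widths are bounded away from zero and have bounded derivatives. The induction based on (16) and (17) then applies on $[t_0,T)$ and proves the theorem. From now on, $\eta=0$.

### A.2 An estimate for one loop

By (5) and the product rule, all $\rho_k$ belong to $W^r$, $\dot\rho_k\to0$, and

$$
|\rho_k^{(l)}|\le C\rho_{k-1},\qquad k\ge1,\ l\le r.\tag{A.2}
$$

Equations (12) and (16) both have the form

$$
\frac{d}{dt}(\rho s)=-H\mathsf v+\mathsf b+\mathsf c,\tag{A.3}
$$

with the following data.

| loop | $H$ | $\rho$ | $s$ | $\mathsf v$ | $\mathsf b$ | $\mathsf c$ |
|---|---|---|---|---|---|---|
| outer | $\mathcal LG$ | $\rho_0$ | $\nu/\rho_0$ | $v$ | $-\mathcal Lw$ | $\mathcal LGe$ |
| inner, $k<r_i$ | $1$ | $\rho_k$ | $e_{i,k}/\rho_k$ | $v_{i,k+1}$ | $\dot v_{i,k}+\zeta_{i,k}$ | $e_{i,k+1}$ |

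Let $\|\cdot\|$ denote the essential supremum over $[\tau,t]$. Below, $C$ is independent of $\tau$ and $t$, and $C_\tau$ is independent of $t$.

**Lemma 10.** Let $1\le j\le r-1$. Suppose $\mathsf v\in W^{j-1}\cap W^j_{\rm loc}$, $\mathsf b\in W^j_{\rm loc}$ and $\mathsf c\in W^{j-1}_{\rm loc}$. Then $s\in W^{j-1}$ and $|s^{(j)}|\le C(1+|\mathsf v^{(j)}|)$. For all $\tau$ close enough to $T$ and all $t\in(\tau,T)$,

$$
\|\mathsf v^{(j)}\|\le C_\tau+C\|\mathsf b^{(j)}\|+C\|\mathsf c^{(j-1)}/\rho\|.\tag{A.4}
$$

**Proof.** In an inner loop, $\mathsf v=\mu_i(s)$. In the outer loop, $\mathsf v_i=M_i(\psi^\theta,s_i)$, where

$$
M_i(\epsilon,s):=\frac{\mu_i(\epsilon s/\beta_i)}{\epsilon}=\frac s{\beta_i}\int_0^1\mu_i'(\lambda\epsilon s/\beta_i)\,d\lambda.
$$

This function is smooth on $\{|\epsilon s|<\beta_i\}$, including at $\epsilon=0$, and $\partial M_i/\partial s$ has a positive lower bound.

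In both cases, boundedness of $\mathsf v$ confines the arguments to a compact subset of the domain. Repeated use of the chain rule gives $s\in W^{j-1}\cap W^j_{\rm loc}$ and

$$
\mathsf v^{(j)}=\Gamma s^{(j)}+O(1).\tag{A.5}
$$

Here $\Gamma(t)$ is continuous and diagonal, with entries between two positive constants. This proves the first claims.

Set $q:=s^{(j)}-\mathsf c^{(j-1)}/\rho$. Differentiating (A.3) $j-1$ times gives

$$
\rho q=-H\mathsf v^{(j-1)}+\mathsf b^{(j-1)}-\sum_{l=1}^j\binom jl\rho^{(l)}s^{(j-l)}.
$$

Thus $q$ is locally absolutely continuous. Differentiate once more and use (A.5):

$$
\rho\dot q=-H\Gamma q-(j+1)\dot\rho\,q+\mathsf r,\qquad |\mathsf r|\le C\big(1+|\mathsf b^{(j)}|+|\mathsf c^{(j-1)}|/\rho\big).
$$

The function $q$ takes values in $\operatorname{im}H$, and hence so does $\mathsf r$.

In the time $\sigma=\int dt/\rho$, the system $dq/d\sigma=-H\Gamma q$ is uniformly exponentially stable on $\operatorname{im}H$. This is clear for $H=1$. For $H=\mathcal LG$, its solutions are $q=\mathcal L\chi$ with $d\chi/d\sigma=-G\Gamma\mathcal L\chi$. The latter is a consensus system whose weights are continuous and lie between two fixed positive multiples of $\alpha_{ij}$. For such a system on a graph with a spanning tree, the consensus subspace is uniformly exponentially stable (Moreau, 2004, Theorem 1).

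Variation of constants now gives

$$
\|q\|\le C|q(\tau)|+C\|\dot\rho\|\,\|q\|+C\|\mathsf r\|.
$$

Since $\dot\rho\to0$, the middle term can be absorbed for $\tau$ close to $T$. Then (A.5) yields (A.4). □

### A.3 Closing all loops together

We prove the following statement for $n=1,\dots,r$:

$$
v_{i,k}\in W^{n-k}\qquad\text{for all }i\text{ and }1\le k\le\min\{n,r_i\}.\tag{$P_n$}
$$

Section A.1 established $(P_1)$. Assume $(P_n)$, and let $k^*=\min\{n,r_i\}$. Then $\zeta_{i,k^*}\in W^{n-k^*}$, because either $\zeta_{i,k^*}=v_{i,k^*}$, or $k^*=n$ and $\zeta_{i,n}=v_{i,n}-e_{i,n}$ is bounded. The filter equations then give

$$
\zeta_{i,k},\ e_{i,k}\in W^{n-k},\qquad k\le k^*.\tag{A.6}
$$

Now let $n\le r-1$. By (A.1) and (12), $\mathcal Lw$ and $\nu$ belong to $W^n$. By (3) and (A.6), $v_{i,k}\in W^{n+1-k}_{\rm loc}$ for $k\le\min\{n+1,r_i\}$. The following quantities are therefore finite, with an empty maximum read as zero:

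$$
J_k:=\max_{i:\,r_i\ge k}\big\|v_{i,k}^{(n+1-k)}\big\|\quad(1\le k\le n+1),
$$

$$
E_k:=\max_{i:\,r_i>k}\big\|e_{i,k}^{(n-k)}/\rho_{k-1}\big\|\quad(1\le k\le n).
$$

Put $J:=\max_kJ_k$ and $\epsilon_\tau:=\sup_{[\tau,T)}\psi$. The hypotheses of Lemma 10 hold for the outer loop with $j=n$, and for each inner loop $k\le n-1$ with $j=n-k$.

First, $|e_{i,n}|<\rho_n$ gives $E_n\le1$. For $k<n$, differentiate $e_{i,k}=\rho_ks$ exactly $n-k$ times. The first claims of Lemma 10, (A.2) and $\rho_k/\rho_{k-1}=\psi$ give

$$
E_k\le C+C\epsilon_\tau J_{k+1}.
$$

Next, (A.4) and (A.6) give

$$
J_1\le C_\tau+CE_1,\qquad J_{k+1}\le C_\tau+CJ_k+CE_{k+1}\quad(1\le k\le n-1).
$$

Finally, (17) with $k=n$ gives $J_{n+1}\le C_\tau+J_n$.

Substituting these inequalities in increasing order of $k$ yields

$$
J\le C_\tau+C\epsilon_\tau J.
$$

Since $\epsilon_\tau\to0$, we may fix $\tau$ with $C\epsilon_\tau\le1/2$. Then $J\le2C_\tau$ for every $t<T$, which proves $(P_{n+1})$.

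By $(P_r)$ and (A.6), all inputs $u_i=v_{i,r_i}$ and all filter states are bounded. Also $\zeta,\mathcal Lw\in W^{r-1}$, so $\nu\in W^r$. In cases (a) and (b), Lemma 1 bounds the states $x_i$. □
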